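\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Pro}{\mathsf{P}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\llr}{\lambda^{\cA,\cC}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A short proof of asymptotic optimality in sequential multiple testing with prior information on the number of signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given independent data streams, each with its own binary testing problem, we consider the gap rule, designed for a known number of signals, and the gap-intersection rule, designed for a number of signals that lies between known bounds. Song and Fellouris proved that, for i.i.d.\ observations, these rules minimize the expected sample size to first order under every signal configuration, however the two familywise error levels tend to zero. We give a short, self-contained proof that covers both rules and all configurations at once. It rests on two elementary inequalities for the expected amount by which a log-likelihood ratio falls short of a target. It uses no renewal theory and no second moments. The same two inequalities give the square-root remainder when second moments exist, and second-order optimality when the error levels are not extremely unbalanced.
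\end{abstract}

\section{Introduction}

In sequential multiple testing, $K$ data streams are observed together until it can be decided which of them contain a signal. Since the sample size may depend on the data, the probability of any false positive and that of any false negative can both be kept below prescribed levels, as in \citet{DB12} and \citet{BS14}. The question is then how few observations suffice.

\citet{SF17} answered this question to first order when the number of signals is known, or known to lie in an interval. Their main result, Theorems 5.3 and 5.5 of that paper, is the asymptotic optimality of the \emph{gap rule} in the first setup and of the \emph{gap-intersection rule} in the second. Their lower bound comes from a quoted information inequality. Their upper bound is proved separately in four cases, each of which is reduced to an estimate for the first time that several dependent random walks are simultaneously above given levels. That estimate, their Lemma A.2, carries the main difficulty. It assumes second moments, and for its proof they refer to an argument given by \citet{Mei08} for independent walks.

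The theory has since been extended in several directions. \citet[Lemma F.2]{SF19} give a first-order crossing lemma for more general processes, and \citet{XF23} use both crossing lemmas. \citet{HB21} transfer the optimality of the two rules to other error metrics. \citet{Xing26} allows several hypotheses per stream and arbitrary prior information, assuming only finite Kullback--Leibler numbers. \citet{LS26} prove second-order optimality of the gap rule and of other procedures, under second moments, through the Bayesian theory of \citet{Lorden67}.

The contribution of the present paper is a simpler proof of the theorem of Song and Fellouris. We attach a target to each of a few log-likelihood ratios, and call the expected amount by which the target is missed at a given time the \emph{shortfall}. We then make two observations.
\begin{enumerate}
\item[(a)] Any test that meets the error constraints has a small shortfall when it stops.
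\item[(b)] After any stopping time $S$, the two rules need on average a number of further observations that is at most linear in the shortfalls at $S$.
\end{enumerate}
The lower bound is (a) combined with Wald's identity. The upper bound is (b) at a single deterministic time, the one at which all the means have reached their targets. The shortfalls at that time are of lower order, so \emph{the constant in} (b) \emph{does not matter}. This is why a union bound and Markov's inequality can replace the crossing lemma. Applying (b) at the stopping time of a competitor gives second-order optimality with no further work.

Several ingredients are borrowed. The proof of error control, included for completeness, is that of \citet{SF17} with the two rules merged. The neighboring configurations that we use appear in their lower bound, and \citet{Xing26} builds his procedure on such minimal alternatives. Observation (a) is a variant of the lower bound of \citet{Wald45}. The closest precedent for our upper bound is the method of \citet{Chernoff59}, used for gap-type rules by \citet{CZ15}. There, exponential tail bounds are summed beyond $1+\varepsilon$ times the first-order term, with an exponent tuned to $\varepsilon$, and then $\varepsilon\to0$. Here the exponent is always $1/2$, there is no second limit, and the remainder is explicit. Finally, the direct comparison with a competing test is in the spirit of \citet{Lorden67,Lorden72}.

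Section~\ref{formulation} sets up the problem, and Section~\ref{procedures} recalls the two rules and their error control. Section~\ref{theory} contains the new proof. Section~\ref{conclusions} discusses its scope.

\section{Problem formulation}\label{formulation}

We observe independent streams $\{X_n^k: n\ge1\}$, $k\in[K]:=\{1,\dots,K\}$. The law of stream $k$ is either $\Pro_0^k$ (noise) or $\Pro_1^k$ (signal). We write $\Pro_\cA$ and $\Exp_\cA$ for probability and expectation when the set of signals is $\cA\subset[K]$, and $\cF_n$ for the $\sigma$-field generated by the first $n$ observations of all streams. A sequential test $(T,d)$ consists of an $\{\cF_n\}$-stopping time $T$ and an $\cF_T$-measurable set $d\subset[K]$, the streams declared to be signals.

Prior information is a class $\cP$ of sets known to contain $\cA$. For $\alpha,\beta\in(0,1)$, let
\[
\Delta_{\alpha,\beta}(\cP):=\bigl\{(T,d):\ \Pro_\cA(d\setminus\cA\ne\emptyset)\le\alpha,\ \ \Pro_\cA(\cA\setminus d\ne\emptyset)\le\beta\ \text{ for all }\cA\in\cP\bigr\}.
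\]
The two classes of interest are
\[
\cP_m:=\{\cA:|\cA|=m\},\qquad \cP_{\ell,u}:=\{\cA:\ell\le|\cA|\le u\},
\]
where $1\le m\le K-1$ and $0\le\ell<u\le K$. The optimal expected sample size under $\cA\in\cP$ is
\[
V_\cA:=\inf\bigl\{\Exp_\cA[T]:(T,d)\in\Delta_{\alpha,\beta}(\cP)\bigr\}.
\]
A test that belongs to $\Delta_{\alpha,\beta}(\cP)$ is \emph{asymptotically optimal} if $\Exp_\cA[T]\sim V_\cA$ for every $\cA\in\cP$ as $\alpha,\beta\to0$. Here $\sim$ means that the ratio tends to one. The number of streams and their laws are fixed, and no relation between $\alpha$ and $\beta$ is imposed.

\subsection{Assumptions and notations}

We assume that $\Pro_0^k$ and $\Pro_1^k$ are equivalent on the first $n$ observations, for every $n$. We denote by $\lambda^k(n)$ the corresponding log-likelihood ratio of $\Pro_1^k$ against $\Pro_0^k$, with $\lambda^k(0)=0$, and assume that
\begin{equation}\label{diverge}
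\lambda^k(n)\to-\infty\quad\Pro_0^k\text{-a.s.},\qquad \lambda^k(n)\to\infty\quad\Pro_1^k\text{-a.s.}
\end{equation}
The ordered statistics are $\lambda^{(1)}(n)\ge\dots\ge\lambda^{(K)}(n)$, and $p(n)$ is the number of positive ones. We write $x\wedge y$ and $x\vee y$ for the minimum and the maximum, and $x^+:=x\vee0$.

The log-likelihood ratio of $\Pro_\cA$ against $\Pro_\cC$ is
\[
\llr(n):=\sum_{k\in\cA\setminus\cC}\lambda^k(n)-\sum_{j\in\cC\setminus\cA}\lambda^j(n).
\]
Hence, for any $\Pro_\cA$-a.s.\ finite stopping time $T$ and any $\Gamma\in\cF_T$,
\begin{equation}\label{change}
\Exp_\cA\bigl[e^{-\llr(T)}\,\mathbf 1_\Gamma\bigr]=\sum_n\Pro_\cC(\Gamma\cap\{T=n\})\le\Pro_\cC(\Gamma).
\end{equation}

\section{The sequential multiple testing procedures}\label{procedures}

In this section we recall the two rules, with the thresholds chosen by \citet{SF17}, and verify that they meet the error constraints.

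\subsection{Known number of signals}

When $\cP=\cP_m$, the gap rule stops at
\[
T_G:=\inf\{n\ge1:\lambda^{(m)}(n)-\lambda^{(m+1)}(n)\ge c\},\qquad c=|\log(\alpha\wedge\beta)|+\log(m(K-m)),
\]
and selects the $m$ streams with the largest statistics.

\subsection{Lower and upper bounds on the number of signals}

When $\cP=\cP_{\ell,u}$, the gap-intersection rule stops at $T_{GI}:=\tau_1\wedge\tau_2\wedge\tau_3$, where
\begin{align*}
\tau_1&:=\inf\{n\ge1:\lambda^{(\ell+1)}(n)\le-a,\ \lambda^{(\ell)}(n)-\lambda^{(\ell+1)}(n)\ge c\},\\
\tau_2&:=\inf\{n\ge1:\ell\le p(n)\le u,\ \lambda^k(n)\notin(-a,b)\text{ for all }k\},\\
\tau_3&:=\inf\{n\ge1:\lambda^{(u)}(n)\ge b,\ \lambda^{(u)}(n)-\lambda^{(u+1)}(n)\ge c'\}.
\end{align*}
It selects the $(p(T_{GI})\vee\ell)\wedge u$ streams with the largest statistics. The thresholds are
\begin{align*}
a&=|\log\beta|+\log K, & c'&=|\log\beta|+\log(uK),\\
b&=|\log\alpha|+\log K, & c&=|\log\alpha|+\log((K-\ell)K).
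\end{align*}
We set $\lambda^{(0)}:=\infty$ and $\lambda^{(K+1)}:=-\infty$. Song and Fellouris instead drop $\tau_1$ when $\ell=0$ and $\tau_3$ when $u=K$. The rule is the same, since the dropped criterion then implies that of $\tau_2$.

\subsection{Error control}

From now on $\cP$ is either of the two classes and $(T^*,d^*)$ is the corresponding rule. Say that $\cB\in\cP$ \emph{passes} at time $n$ if the statistics at that time satisfy (G) when $\cP=\cP_m$, or one of (i)--(iii) when $\cP=\cP_{\ell,u}$:
\[
\begin{array}{llll}
\text{(G)} & |\cB|=m, & \lambda^k-\lambda^j\ge c; & \\[2pt]
\text{(i)} & |\cB|=\ell, & \lambda^k-\lambda^j\ge c, & -\lambda^j\ge a;\\[2pt]
\text{(ii)} & \ell\le|\cB|\le u,\quad & \lambda^k\ge b, & -\lambda^j\ge a;\\[2pt]
\text{(iii)} & |\cB|=u, & \lambda^k-\lambda^j\ge c',\quad & \lambda^k\ge b.
\end{array}
\]
Each inequality is required for all values of the indices $k\in\cB$ and $j\notin\cB$ that occur in it.

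The thresholds are positive, so a passing set consists of the streams with the $|\cB|$ largest statistics. The four lines therefore restate the criteria of $T_G,\tau_1,\tau_2,\tau_3$. Moreover, (i), (ii) and (iii) force $p(n)\le\ell$, $p(n)=|\cB|$ and $p(n)\ge u$, respectively. Thus \emph{$T^*$ is the first time that some set passes, and $d^*$ is that set.}

\begin{theorem}[Song and Fellouris]\label{control}
For all $\alpha,\beta\in(0,1)$, the time $T^*$ is $\Pro_\cA$-a.s.\ finite for every $\cA\in\cP$, and $(T^*,d^*)\in\Delta_{\alpha,\beta}(\cP)$.
\end{theorem}

\begin{proof}
Fix $\cA\in\cP$. By \eqref{diverge}, $\cA$ eventually passes, so $T^*$ is finite. Evaluate all statistics at $T^*$. For $k\in\cA$ and $j\notin\cA$, each of $\lambda^j$, $-\lambda^k$ and $\lambda^j-\lambda^k$ equals $-\llr$ for some $\cC\subset[K]$. By \eqref{change} and Markov's inequality, each is at least $x$ with probability at most $e^{-x}$.

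If the gap rule errs, there are $j\in d^*\setminus\cA$ and $k\in\cA\setminus d^*$, and then $\lambda^j-\lambda^k\ge c$. This has probability at most $m(K-m)e^{-c}=\alpha\wedge\beta$.

Suppose that the gap-intersection rule selects some $j\notin\cA$. Under (ii) or (iii) we have $\lambda^j\ge b$. Under (i) we have $|d^*|\le|\cA|$, so there is $k\in\cA\setminus d^*$, and $\lambda^j-\lambda^k\ge c$. Since $|\cA^c|\le K-\ell$,
\[
\Pro_\cA(d^*\setminus\cA\ne\emptyset)\le|\cA^c|e^{-b}+|\cA||\cA^c|e^{-c}\le\frac{|\cA^c|}{K}\alpha+\frac{|\cA|}{K}\alpha=\alpha.
\]
Likewise, if it misses some $k\in\cA$, then $-\lambda^k\ge a$ under (i) or (ii), and $\lambda^j-\lambda^k\ge c'$ for some $j\notin\cA$ under (iii). Since $|\cA|\le u$, this has probability at most $|\cA|e^{-a}+|\cA||\cA^c|e^{-c'}\le\beta$.
\end{proof}

\section{Asymptotic optimality in the i.i.d.\ setup}\label{theory}

We now suppose that the observations in stream $k$ are i.i.d.\ under $\Pro_i^k$, with density $f_i^k$ relative to a $\sigma$-finite measure $\mu^k$, and that the numbers
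\[
D_0^k:=\int f_0^k\log\frac{f_0^k}{f_1^k}\,d\mu^k,\qquad D_1^k:=\int f_1^k\log\frac{f_1^k}{f_0^k}\,d\mu^k
\]
are positive and finite. Fix $\cA\in\cP$ for the rest of the section. For $\cC\ne\cA$, the process $\llr$ is a random walk under $\Pro_\cA$, with integrable increments of mean $I_\cC>0$. We use two textbook facts about it:
\begin{itemize}
\item Wald's identity: $\Exp_\cA[\llr(T)]=I_\cC\,\Exp_\cA[T]$ for every stopping time with $\Exp_\cA[T]<\infty$;
\item the law of large numbers in $L^1$: $\Exp_\cA|\llr(n)-nI_\cC|=o(n)$ as $n\to\infty$.
\end{itemize}

Let $\cN$ consist of the sets \emph{in $\cP$} that arise from $\cA$ by one addition, one removal or one swap. This family is nonempty. Each $\cC\in\cN$ is given a target $h_\cC$ by the following table, in which $k\in\cA$ and $j\notin\cA$.
\[
\begin{array}{l|c|c|c|c|l}
 & \cC & \llr & I_\cC & h_\cC & \text{belongs to }\cP\\ \hline
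\text{addition} & \cA\cup\{j\} & -\lambda^j & D_0^j & |\log\beta| & \text{if }\cP=\cP_{\ell,u},\ |\cA|<u\\[2pt]
\text{removal} & \cA\setminus\{k\} & \lambda^k & D_1^k & |\log\alpha| & \text{if }\cP=\cP_{\ell,u},\ |\cA|>\ell\\[2pt]
\text{swap} & (\cA\cup\{j\})\setminus\{k\} & \lambda^k-\lambda^j & D_1^k+D_0^j & |\log(\alpha\wedge\beta)| & \text{always}
\end{array}
\]
We define the time at which all the means have reached their targets, and the \emph{shortfall} at a $\Pro_\cA$-a.s.\ finite stopping time $S$, by
\[
L_\cA:=\max_{\cC\in\cN}\frac{h_\cC}{I_\cC},\qquad R_\cC(S):=\Exp_\cA\bigl[(h_\cC-\llr(S))^+\bigr].
\]
Note that $L_\cA\to\infty$ as $\alpha,\beta\to0$.

To make $L_\cA$ explicit, put $\eta_0:=\min_{j\notin\cA}D_0^j$ and $\eta_1:=\min_{k\in\cA}D_1^k$, with $\min\emptyset=\infty$. The three rows of the table contribute $|\log\beta|/\eta_0$, $|\log\alpha|/\eta_1$ and $(|\log\alpha|\vee|\log\beta|)/(\eta_0+\eta_1)$. Discarding dominated terms, we get
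\begin{equation}\label{explicit}
L_\cA=\begin{cases}
|\log(\alpha\wedge\beta)|/(\eta_0+\eta_1), & \cP=\cP_m,\\[2pt]
\max\{|\log\beta|/\eta_0,\ |\log\alpha|/(\eta_0+\eta_1)\}, & \cP=\cP_{\ell,u},\ |\cA|=\ell,\\[2pt]
\max\{|\log\beta|/\eta_0,\ |\log\alpha|/\eta_1\}, & \cP=\cP_{\ell,u},\ \ell<|\cA|<u,\\[2pt]
\max\{|\log\alpha|/\eta_1,\ |\log\beta|/(\eta_0+\eta_1)\}, & \cP=\cP_{\ell,u},\ |\cA|=u.
\end{cases}
\end{equation}

\subsection{A lower bound on the optimal performance}

We first show that a test which meets the error constraints has a small shortfall.

\begin{lemma}\label{lower}
If $(T,d)\in\Delta_{\alpha,\beta}(\cP)$ and $\Exp_\cA[T]<\infty$, then for every $\cC\in\cN$,
\[
h_\cC-I_\cC\,\Exp_\cA[T]\ \le\ R_\cC(T)\ \le\ 2+(\alpha+\beta)h_\cC.
\]
\end{lemma}

\begin{proof}
The first inequality follows from Wald's identity and $x\le x^+$. For the second, write $h=h_\cC$ and $\lambda=\llr(T)$. Since $x^+\le e^x$ and $h\ge0$,
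\[
(h-\lambda)^+\le e^{h-\lambda}\,\mathbf 1_{\{d=\cA\}}+(e^{-\lambda}+h)\,\mathbf 1_{\{d\ne\cA\}}.
\]
Taking expectations and using \eqref{change}, we obtain
\begin{equation}\label{short}
R_\cC(T)\le e^h\,\Pro_\cC(d=\cA)+1+h\,\Pro_\cA(d\ne\cA).
\end{equation}
Under $\Pro_\cC$, the decision $\cA$ contains a false negative if $\cC$ is an addition, a false positive if it is a removal, and both if it is a swap. Hence $\Pro_\cC(d=\cA)\le e^{-h}$. Finally, $\Pro_\cA(d\ne\cA)\le\alpha+\beta$.
\end{proof}

\subsection{Asymptotic optimality of the two rules}

We next show that the two rules make up any shortfall in linear time.

\begin{lemma}\label{upper}
There is a constant $M$, independent of $\alpha$ and $\beta$, such that every stopping time $S$ with $\Exp_\cA[S]<\infty$ satisfies
\[
\Exp_\cA[T^*]\le\Exp_\cA[S]+M\sum_{\cC\in\cN}\bigl(1+R_\cC(S)\bigr).
\]
\end{lemma}

\begin{proof}
For $\cC\in\cN$, the variable $Y=e^{-\llr(1)}$ has mean at most one by \eqref{change}, and it is not a.s.\ equal to one because $I_\cC>0$. As $\sqrt y<(1+y)/2$ for $y\ne1$, we can choose $\delta>0$ such that $\Exp_\cA[\sqrt Y]\le e^{-\delta}$ for all $\cC\in\cN$. Conditioning on the value of $S$ shows that $\llr(S+n)-\llr(S)$ has the law of $\llr(n)$. Markov's inequality for $e^{-\llr(n)/2}$ then gives
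\begin{equation}\label{markov}
\Pro_\cA\bigl(\llr(S+n)-\llr(S)<\delta n+2\log K\bigr)\le Ke^{\delta n/2}e^{-\delta n}=Ke^{-\delta n/2},\qquad n\ge0.
\end{equation}

The additive constant in each threshold is at most $2\log K$. By the table, $\cA$ therefore passes whenever $\llr\ge h_\cC+2\log K$ for all $\cC\in\cN$: it satisfies (G), (i), (ii) or (iii) in the four respective cases of \eqref{explicit}. So if $T^*>S+n$, then $\llr(S+n)<h_\cC+2\log K$ for some $\cC\in\cN$. For this $\cC$, either $h_\cC-\llr(S)>\delta n$ or the event in \eqref{markov} occurs. Consequently,
\begin{align*}
\Exp_\cA[(T^*-S)^+]=\sum_{n\ge0}\Pro_\cA(T^*>S+n)
&\le\sum_{\cC\in\cN}\sum_{n\ge0}\Bigl(\Pro_\cA\bigl(h_\cC-\llr(S)>\delta n\bigr)+Ke^{-\delta n/2}\Bigr)\\
&\le\sum_{\cC\in\cN}\Bigl(1+\frac{R_\cC(S)}{\delta}+\frac{K}{1-e^{-\delta/2}}\Bigr).\qedhere
\end{align*}
\end{proof}

The next theorem contains Theorems 5.3 and 5.5 of \citet{SF17}, without their second-moment assumption.

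\begin{theorem}\label{main}
The gap rule is asymptotically optimal for $\cP_m$, and the gap-intersection rule for $\cP_{\ell,u}$. More precisely, for every $\cA\in\cP$, as $\alpha,\beta\to0$ at arbitrary rates,
\[
\Exp_\cA[T^*]\ \sim\ V_\cA\ \sim\ L_\cA,
\]
where $L_\cA$ is given by \eqref{explicit}. If each $\lambda^k(1)$ has a finite second moment under $\Pro_\cA$, then also $\Exp_\cA[T^*]\le L_\cA+O(\sqrt{L_\cA})$.
\end{theorem}

\begin{proof}
Let $n=\lceil L_\cA\rceil$. For every $\cC\in\cN$ we have $h_\cC\le nI_\cC$, and so
\begin{equation}\label{lln}
R_\cC(n)\le\Exp_\cA|\llr(n)-nI_\cC|=o(L_\cA).
\end{equation}
It follows that
\[
(1-\alpha-\beta)L_\cA-O(1)\ \le\ V_\cA\ \le\ \Exp_\cA[T^*]\ \le\ L_\cA+o(L_\cA).
\]
Indeed, the first inequality is Lemma~\ref{lower} for a set $\cC$ with $h_\cC/I_\cC=L_\cA$, the second is Theorem~\ref{control}, and the third is Lemma~\ref{upper} with $S=n$. With second moments, the expectation in \eqref{lln} is at most $(n\operatorname{Var}_\cA[\llr(1)])^{1/2}=O(\sqrt{L_\cA})$, which gives the last claim.
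\end{proof}

\begin{remark}
The choice $\ell=0$, $u=K$ is the case of no prior information. Theorem~\ref{main} then gives the asymptotic optimality of the intersection rule of \citet{DB12}.
\end{remark}

\subsection{Second-order optimality}

Theorem~\ref{main} used Lemma~\ref{upper} only at a deterministic time. Taking $S$ to be the stopping time of a competitor compares the two tests directly.

\begin{corollary}\label{second}
There is a constant $M'$ such that, for all $\alpha,\beta\in(0,1)$,
\[
0\le\Exp_\cA[T^*]-V_\cA\le M'\bigl(1+(\alpha+\beta)\,|\log(\alpha\wedge\beta)|\bigr).
\]
In particular, $\Exp_\cA[T^*]=V_\cA+O(1)$ if $\alpha,\beta\to0$ with $|\log\alpha|/|\log\beta|$ bounded away from zero and infinity.
\end{corollary}

\begin{proof}
Let $(T,d)\in\Delta_{\alpha,\beta}(\cP)$ with $\Exp_\cA[T]<\infty$. Apply Lemma~\ref{upper} with $S=T$, bound the shortfalls by Lemma~\ref{lower} and $h_\cC\le|\log(\alpha\wedge\beta)|$, and take the infimum over $(T,d)$.
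\end{proof}

\begin{remark}
Suppose that $\cP=\cP_m$ and that competitors must select exactly $m$ streams. Every error is then of both types, so \eqref{short} gives $R_\cC(T)\le2+(\alpha\wedge\beta)|\log(\alpha\wedge\beta)|\le3$. Within this class, the excess expected sample size of the gap rule is therefore bounded uniformly in $\alpha$ and $\beta$. This recovers the second-order optimality of the gap rule, which was conjectured by \citet{SF17} and proved under second moments by \citet[Appendix D.1]{LS26}.
\end{remark}

\section{Conclusions}\label{conclusions}

We derived the asymptotic optimality of the gap and gap-intersection rules from two inequalities for the shortfall of a log-likelihood ratio. The prior information enters the optimality proof only through the family $\cN$, so the two rules and the boundary configurations need no separate estimates. The dependence among the random walks plays no role, because they are combined only through a union bound.

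The argument has limits. Its constants are crude and grow with $K$, and it does not identify the coefficient of the square-root term, for which we refer to \citet{LS26}. It also relies on i.i.d.\ observations, through Wald's identity and through the restart of the walks at $S$. It would be interesting to know for which dependent data Corollary~\ref{second} remains true.

\end{document}
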